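# CBR: Distribution-Free Certified Backdoor Detection Implies Removal, at a Tight Quadratic Cost in Clean Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified backdoor detector inspects a trained model using a few clean samples. It guarantees an alarm for a specified set of attacks, and it bounds the false positive rate on honestly trained models. We show that if the false positive bound holds for every data distribution, these two guarantees already suffice to *remove* the attacks. Our *certified backdoor remover* (CBR) uses the learner and the detector as black boxes and reweights the training data by a statistic called the *conditional alarm ratio*. Suppose that the detector uses $n$ clean samples and that a fraction $\rho<1$ of the training distribution is injected poison. For any constant additional error, CBR uses $O(n^2\log\frac1{1-\rho})$ clean samples and returns a model free of every attack covered by the certificate. This bound does not depend on the architecture, the input dimension or the trigger. For fixed $\rho$, the numbers of poisoned samples and black-box calls are polynomial. We prove a matching worst-case lower bound for all removal methods. We also obtain a barrier for detection: if examples have $b$ bits and any method needs $N^*$ clean samples to produce an acceptable model from scratch, then every such detector needs $\Omega(\sqrt{N^*/b})$ clean samples, even if it can interact with the trainer.

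## 1 Introduction

A backdoor attack makes a classifier obey a trigger chosen by the attacker while it behaves normally on other inputs [2]. Two kinds of certified defense have been studied. Certified training prevents weak attacks from being learned [3, 4, 5]. Certified detection, introduced by Xiang, Xiong and Li with their detector CBD [1], flags strong attacks after training, using a small clean validation set. As they stress, a detection certificate must come with a bound on the false positive rate (FPR), since a detector could otherwise flag every model.

Xiang et al. hope that the two kinds of certificate will eventually leave no attack uncovered, so that each attack is either disabled or detected. This hope raises two questions. First, an alarm leaves the defender without a usable model. Can every attack that is certifiably detected also be disabled? Second, detection is useful only if the validation set is too small to train a replacement. How much smaller can it be?

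We answer both questions for arbitrary learners and detectors, provided that the FPR bound holds on a class of distributions closed under mixtures. The main observation is that such a bound makes the detector a source of training signal. Suppose that the defender trains a model on a distribution $Q$ of its own choosing. The detector must then accept the model on samples from $Q$. An alarm on real samples therefore exposes a difference between $Q$ and the clean distribution, and we show how to correct that difference at the optimal rate.

Our contributions are as follows:

- We propose CBR. Given a detector with $n$ validation samples whose FPR bound holds on a closed convex class, CBR produces a model that passes the detector. It uses $O(n^2I)$ clean samples, where $I$ bounds the KL divergence from the clean distribution to a known reference (Thm. 4.1).
- For injected poison and an FPR bound that holds on all distributions, we give an efficient black-box implementation with $I=\ln\frac1{1-\rho}$ (Thm. 4.2). It extends to attackers who inspect a sufficiently large training set before poisoning it (Cor. 4.3).
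- We deduce a square-root barrier for the validation size of these detectors. It also holds for interactive verification of any statistical task over a closed convex class (Cor. 4.4).
- We show that the order $n^2I$ is optimal in the worst case once $n$ and $nI$ exceed a constant, and that closure under mixtures cannot be dropped (Sec. 5).

Our positive results are reductions. They do not construct a detector that covers all attacks on deep networks. They determine what any such detector would imply.

## 2 Related Work

**Certified Backdoor Defenses** Training-time certificates limit the number or size of the poisoned examples [3, 4, 5]. CBD [1] certifies the detection of small triggers that are robust to noise. Its FPR bound assumes that the statistic of its shadow models stochastically dominates that of benign models. Known obstacles to detection include cryptographic backdoors [8], the resemblance of triggers to natural features [6], and hypothesis testing lower bounds [7].

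**Detection Versus Mitigation** Tramèr [9] converts detectors of adversarial examples into robust classifiers by an inefficient reduction. Gluch and Goldwasser [10] compare detection and mitigation at inference time. Both works concern detectors of individual inputs, whereas we study detectors of models. Goldwasser et al. [11] remove backdoors without detection when the ground truth has suitable structure. Our combination of untrusted and trusted data follows the semi-verified model of [12].

**Verification Versus Learning** PAC verification was introduced in [13]; see also [16]. The closest result to ours is by Mutreja and Shafer [14]. They prove that verifying a class of VC dimension $d$ takes $\Omega(\sqrt d/\epsilon^2)$ samples, so the saving is at most quadratic for that task. They also give tasks with unbounded savings on restricted families of distributions. Chiesa and Gur [15] limit the savings from non-interactive proofs in terms of the proof length. Gerber and Polyanskiy [17] observe a quadratic relation between testing and estimation for several particular classes. Our bound applies to every task over a convex class, allows unlimited communication, and comes with an algorithm.

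**Techniques** Correcting a distribution against successive distinguishers is the method behind regularity lemmas [20], outcome indistinguishability [19] and boosted generative models [22]. Weight capping appears in smooth boosting [21]. The idea that a test which accepts the truth can be passed without knowing the truth goes back to the forecasting literature [18]. A similar use of the chain rule yields finite de Finetti theorems [23]. Combining boosting with the plain hybrid argument would take order $n^2I$ rounds and $n^3I$ clean samples. Our update saves a factor of $n$ in both. Our lower bound borrows the use of codes and birthday collisions from simultaneous-message protocols for equality [24].

## 3 Removal Method

### 3.1 Problem Definition

**Threat Model** Let $\mathcal Z$ be a finite set of labeled examples, and let $D$ be the unknown clean distribution on $\mathcal Z$. A *learner* is any randomized algorithm that maps $N$ examples to an output $w$. We write $w\sim\mathcal A(Q)$ when the examples are i.i.d. from $Q$. Besides a classifier, $w$ may contain checkpoints or training examples.

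An *injection attack of rate $\rho$* replaces the training distribution by $(1-\rho)D+\rho P$, where $P$ is arbitrary. Thus there is no restriction on the triggers, their sizes or their target classes. The defender also has clean samples from $D$, which the attacker does not see.

A *detector* is any randomized algorithm that receives $w$ and $n$ validation examples and decides whether to raise an alarm. Let $a(w,Q)$ be its alarm probability when the validation examples are i.i.d. from $Q$.

Let $B(D)$ be the set of outputs that are unacceptable when the clean distribution is $D$. This set is arbitrary. It may consist of the models with a trigger in some certified region. To express coverage of all attacks, it may consist of all models that disagree with a given benign classifier on some input.

**Definition 3.1 (Certificates).** Let $\mathcal C$ be a set of distributions on $\mathcal Z$.

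1. The learner and detector have *FPR at most $\alpha$ on $\mathcal C$* if $\mathbb E_{w\sim\mathcal A(Q)}\,a(w,Q)\le\alpha$ for every $Q\in\mathcal C$. The bound is *distribution-free* if $\mathcal C$ contains all distributions.
2. They have *miss rate at most $\beta$ at $D$* if, for every $Q\in\mathcal C$,
$$\mathbb E_{w\sim\mathcal A(Q)}\big[\mathbf 1\{w\in B(D)\}\,(1-a(w,D))\big]\le\beta .$$

> **Remarks:** (1) The second condition says that corrupted training data is either harmless or detected. It holds whenever the detector flags each $w\in B(D)$ with probability at least $1-\beta$. It also allows certified training and detection to share the work. (2) Distribution-free FPR bounds are available for any architecture. For example, one can run any permutation test, with a statistic that depends on the model, between held-out training examples and validation examples. (3) The FPR bound of CBD applies to classes on which its dominance assumption holds. In that case $n$ counts all its clean data, including the data for its shadow models.

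**Goal of Certified Backdoor Removal** The defender wants an output $w\notin B(D)$ and wishes to use few clean samples. It has a *reference distribution* $\nu$ and a number $I>0$ with $\mathrm{KL}(D\|\nu)\le I$. Two cases matter most.

- If $\nu$ is the training distribution after an injection attack of rate at most $\rho$, then $D\le\nu/(1-\rho)$ pointwise. We may take $I=\ln\frac1{1-\rho}$.
- If the training data is unavailable and $|\mathcal Z|\le2^b$, we may take $\nu$ uniform and $I=b\ln2$.

### 3.2 Overview of CBR

**Key Intuition** Suppose that a model trained on $Q$ is usually flagged on $n$ samples from $D$ and rarely flagged on $n$ samples from $Q$. Replace the samples from $Q$ by clean samples, one at a time. The alarm probability rises by a constant over these $n$ steps. At a random step, we give more weight to the examples that would raise it most. We will show that this reduces $\mathrm{KL}(D\|Q)$ by $\Omega(1/n)$ in expectation. The divergence starts at no more than $I$, so this can happen for only $O(nI)$ rounds.

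**Outline of the CBR Procedure** Each round trains a model on the current distribution, draws fewer than $n$ clean samples, and reweights the distribution. The output is the model from a randomly chosen round. CBR never reconstructs a trigger.

### 3.3 Definition of CAR

Fix an error parameter $\eta\in(0,1]$.

**Definition 3.2 (Conditional Alarm Ratio (CAR)).** Given $w$ and $Q$, define for $0\le i\le n$
$$m_i(z_1,\dots,z_i)=1+\eta\,\mathbb P\big(\text{alarm on }(w;z_1,\dots,z_i,Z_{i+1},\dots,Z_n)\big),$$
where $Z_{i+1},\dots,Z_n$ are i.i.d. from $Q$. For $1\le i\le n$, the CAR at the prefix $z_1,\dots,z_{i-1}$ is
$$r(z)=\frac{m_i(z_1,\dots,z_{i-1},z)}{m_{i-1}(z_1,\dots,z_{i-1})}.\tag{1}$$

> **Remarks:** Averaging the numerator over $z\sim Q$ gives the denominator. Hence $rQ$ is a probability distribution. Also, $r$ takes values in $[1/(1+\eta),\,1+\eta]$.

**Lemma 3.3 (Progress).** *Fix $w$, $Q$ and $D$. Draw $i$ uniformly from $\{1,\dots,n\}$ and $z_1,\dots,z_{i-1},z$ i.i.d. from $D$. Then*
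$$n\,\mathbb E\ln r(z)\ \ge\ \max\Big\{\eta\big(a(w,D)-a(w,Q)\big)-\frac{\eta^2}2,\ -\eta\,a(w,Q)\Big\}.\tag{2}$$

*Proof.* Let $z_1,\dots,z_n$ be i.i.d. from $D$. The sum over $i$ telescopes:
$$n\,\mathbb E\ln r(z)=\sum_{i=1}^n\mathbb E[\ln m_i-\ln m_{i-1}]=\mathbb E\ln m_n-\ln m_0 .$$
We have $\ln m_0=\ln(1+\eta\,a(w,Q))\le\eta\,a(w,Q)$. For $u\in[0,1]$ we have $\ln(1+\eta u)\ge\max\{\eta u-\eta^2/2,\,0\}$. Apply this to the alarm probability given $z_1,\dots,z_n$, whose mean is $a(w,D)$. ∎

### 3.4 CBR Procedure

Let $\mathcal C$ be closed and convex. For a distribution $R$, let $\Pi(R)$ minimize $\mathrm{KL}(P\|R)$ over $P\in\mathcal C$. If $\mathcal C$ contains all distributions, then $\Pi(R)=R$. CBR has four steps.

**1)** Set $T=\lceil2nI/\eta^2\rceil$, draw $\tau$ uniformly from $\{1,\dots,T\}$, and start with $t=1$ and $Q_1=\Pi(\nu)$.

**2)** Train $w_t\sim\mathcal A(Q_t)$. If $t=\tau$, output $w_t$ and stop.

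**3)** Draw $i$ uniformly from $\{1,\dots,n\}$ and draw $i-1$ fresh clean samples. Let $r_t$ be the CAR of $w_t$ and $Q_t$ at this prefix.

**4)** Set $Q_{t+1}=\Pi(r_tQ_t)$, increase $t$ by one, and return to step 2.

## 4 CBR Certification

Full proofs for this section and the next are in App. A.

**Theorem 4.1 (Backdoor Removal Guarantee).** *Let $\mathcal C$ be closed and convex. Consider any learner and any detector with $n$ validation samples and FPR at most $\alpha$ on $\mathcal C$. For every $D\in\mathcal C$ with $\mathrm{KL}(D\|\nu)\le I$, CBR uses at most $2n^2I/\eta^2$ clean samples and satisfies*
$$\mathbb E\,a(w_\tau,D)\le\alpha+\eta,\qquad \mathbb E\,\mathrm{KL}(D\|Q_\tau)\le(1+2\alpha/\eta)\,I.\tag{3}$$
*If the miss rate at $D$ is at most $\beta$, then*
$$\mathbb P\big(w_\tau\in B(D)\big)\le\alpha+\beta+\eta.\tag{4}$$

*Proof (sketch).* Reweighting lowers $\mathrm{KL}(D\|Q_t)$ by exactly $\mathbb E_D\ln r_t$, and projection cannot raise it. Summing Lemma 3.3 over the rounds bounds the average alarm probability on clean data. ∎

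> **Remarks:** (1) (**Main Result**) The guarantee "harmless or detected" becomes the guarantee "harmless", for the same set $B(D)$. In particular, a certified trigger radius does not shrink.
>
> (2) The output is an ordinary run of the learner on $Q_\tau$. Any classifier satisfies $\mathrm{err}_D\le2\,\mathrm{err}_Q+2\,\mathrm{KL}(D\|Q)$, because $\|\sqrt D-\sqrt Q\|_2^2\le\mathrm{KL}(D\|Q)$. So for small $I$, (3) also controls the clean error in terms of the learner's error on $Q_\tau$, even if $B(D)$ does not involve accuracy.
>
> (3) The theorem also covers attackers who delete or alter data. Suppose that the corrupted distribution $D'$ is within total variation distance $\rho$ of $D$. Write $D=(1-\rho)D_0+\rho D_1$ with $(1-\rho)D_0\le D'$, and take $\nu=(1-\rho)D'+\rho\cdot\mathrm{uniform}$. Joint convexity of KL shows that $I=\ln\frac1{1-\rho}+\rho b\ln2$ suffices.

Thm. 4.1 assumes that $\nu$ and $\mathcal C$ are known, and it ignores computation. For injection attacks, samples from $\nu$ are enough.

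**Theorem 4.2 (Efficient Black-Box Removal).** *Suppose that the FPR bound $\alpha$ is distribution-free and that the miss rate at $D$ is at most $\beta$. Let $\nu$ result from an injection attack of rate at most $\rho\in(0,1)$, and put $\kappa=1/(1-\rho)$. Given $\rho$ and sample access to $\nu$, a version of CBR achieves (4) using*

- *at most $4n^2\ln\kappa/\eta^2$ clean samples,*
- *at most $\lceil4n\ln\kappa/\eta^2\rceil$ calls to the learner, and*
- *an expected number of samples from $\nu$, detector calls and arithmetic operations that is polynomial in $n$, $N$, $\kappa$ and $1/\eta$.*

*Proof (sketch).* We estimate the numerator and denominator of (1) from $O(\kappa n)$ random completions. We keep the weights in a bounded interval, which permits rejection sampling. The analysis uses the KL divergence for unnormalized measures. Capping the weights at $\kappa$ cannot increase this divergence. ∎

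> **Remarks:** For $\rho\le1/2$ and fixed $\eta$, the cost is $O(\rho n^2)$ clean samples and $O(1+\rho n)$ training runs. Thus a detector with $n=O(1/\rho)$ gives removal with $O(1/\rho)$ clean samples, however large $N$ is. The proof uses the two certificates only for reweightings of $\nu$.

**Corollary 4.3 (Adaptive Poisoning).** *Assume the certificates of Thm. 4.2 and $|\mathcal Z|\le2^b$. Suppose that the attacker sees $L$ i.i.d. clean training examples and adds arbitrary examples, up to a total size of $\kappa L$. If $L\ge n^2b\,(N+n\lceil3\kappa n\rceil)/\eta^2$, then the procedure of Thm. 4.2, run on the resulting dataset, outputs a model in $B(D)$ with probability at most $\alpha+\beta+2\eta$.*

*Proof (sketch).* Each weight update depends on the dataset through few examples. Its averages over $D$ and over the clean training examples are therefore close. ∎

Thm. 4.1 also limits how little data a detector can use. For $\mathcal F\subseteq\mathcal C$, let $N^*(\mathcal F)$ be the least number of clean samples from which some algorithm outputs $w\notin B(D)$ with probability at least $2/3$, for every $D\in\mathcal F$.

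**Corollary 4.4 (Square-Root Barrier).** *Let $\mathcal C$ be closed and convex, and suppose that $\mathrm{KL}(D\|\nu)\le I$ for all $D\in\mathcal F\subseteq\mathcal C$.*

*(a) A detector with FPR at most $0.05$ on $\mathcal C$ and miss rate at most $0.05$ at every $D\in\mathcal F$ satisfies $N^*(\mathcal F)\le50n^2I$. In particular, if $|\mathcal Z|\le2^b$, then*
$$n\ge\sqrt{N^*(\mathcal F)/(35b)}.$$

*(b) Consider an interactive protocol whose verifier draws $n$ samples and then rejects or outputs an answer. Suppose that it rejects with probability at most $0.05$ when it and the honest prover both sample from any $Q\in\mathcal C$. Suppose also that, for $D\in\mathcal F$, no prover makes it output an answer in $B(D)$ with probability above $0.05$. Then $N^*(\mathcal F)\le n+50n^2I$.*

> **Remarks:** Part (b) turns lower bounds for learning into lower bounds for verification. For example, take $d$ shattered points with label biases $\pm\Theta(\epsilon)$. Then $I=O(\epsilon^2)$, and the classical agnostic lower bound gives $N^*=\Omega(d/\epsilon^2)$. We obtain $n=\Omega(\sqrt d/\epsilon^2)$, which is the bound of [14] at our error level.

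## 5 Optimality of CBR

### 5.1 The Quadratic Cost Is Necessary

**Theorem 5.1 (Matching Lower Bound).** *There are absolute constants $c,C>0$ with the following property. Let $\rho\in(0,1)$ and $I=\ln\frac1{1-\rho}$, and suppose that $n\ge C$ and $nI\ge C$. Then there are clean distributions $D_s$, classifiers $f_s$ with no error on $D_s$, a learner, and a detector with $n$ validation samples such that:*

1. *The FPR is at most $0.05$ on all distributions. On $D_s$, the learner returns $f_s$ with probability at least $0.95$.*
2. *Let $B(D_s)$ consist of the outputs whose classifier differs from $f_s$ on some input. On samples from $D_s$, each of them is flagged with probability at least $0.95$.*
3. *A single distribution $\nu$ arises from every $D_s$ by an injection attack of rate $\rho$.*
4. *Any algorithm that knows $\nu$ and uses at most $c\,n^2I$ clean samples fails to output $f_s$ with probability at least $1/2$, for some $s$.*

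*Proof (sketch).* The index $s$ is a codeword that assigns a class to each of $k$ rare tokens. Each example contains each token with probability $p=I/k$. Two different codewords can be told apart once two batches share a few tokens, which takes about $1/(p\sqrt k)$ examples. A minimax argument turns this into a detector whose FPR bound holds on all distributions. The attacker hides $s$ by making both classes equally common for every token. Recovering $s$ then takes about $1/p\asymp n^2I$ clean examples. ∎

> **Remarks:** In this range of parameters, Thms. 4.2 and 5.1 show that the worst-case cost of passing from detection to removal is $\Theta(n^2\ln\frac1{1-\rho})$ clean samples. The example also shows that detection of all attacks can be much cheaper than removal. Its learner and detector are not claimed to be computationally efficient.

### 5.2 Closure Under Mixtures Is Necessary

**Proposition 5.2.** *For every $d$, there is a non-convex class $\mathcal C$ and a detector with $n=5$ whose FPR and miss rates on $\mathcal C$ are at most $0.05$, but for which removal at rate $\rho=1/2$ with success probability above $1/2$ needs at least $d$ clean samples.*

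*Proof.* For $s\in\mathbb F_2^d$, let $D_s$ have uniform $x\in\mathbb F_2^d$ and label $\langle s,x\rangle$. Models are parities, and $B(D_s)$ consists of those other than $s$. Gaussian elimination on $d+10$ examples finds $s$ except with probability $2^{-10}$. The detector raises an alarm if one of five examples is misclassified, so it misses a wrong parity with probability $1/32$. Injecting the opposite labels at rate $1/2$ makes $\nu$ uniform. Finally, $M$ clean labels identify a uniformly random $s$ with probability at most $2^{M-d}$. ∎

## 6 Conclusion

We showed that a backdoor detector with a distribution-free FPR bound can be converted into a remover for the same attacks. The conversion is efficient for injected poison, and its quadratic cost in clean data is optimal in the worst case. If certified training and a detector of this kind ever cover all attacks together, then all injection attacks can be disabled during training, given the stated amount of clean data. The same reduction shows that the validation set of such a detector, measured in bits, is at least a constant times the square root of the data needed to train from scratch. It remains open whether $O(1+nI)$ training runs are optimal.

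## Appendix A: Proof of Theorems

### A.1 Proof of Thm. 4.1

We use the Pythagorean inequality for information projections.

**Lemma A.1 (Csiszár [25]).** *Let $\mathcal C$ be a closed convex set of distributions on a finite set. Suppose that $\mathrm{KL}(P\|R)<\infty$ for some $P\in\mathcal C$. Then $\Pi(R)$ exists, and every $D\in\mathcal C$ satisfies*
$$\mathrm{KL}(D\|R)\ge\mathrm{KL}(D\|\Pi(R))+\mathrm{KL}(\Pi(R)\|R).$$

*Proof of Thm. 4.1.* CBR performs at most $T-1<2nI/\eta^2$ updates, and each uses fewer than $n$ clean samples. This gives the sample bound.

For the analysis, let the procedure perform all $T$ updates, with $\tau$ drawn independently. Put $\Psi_t=\mathrm{KL}(D\|Q_t)$. Lemma A.1 gives $\Psi_1\le I$ and
$$\Psi_{t+1}\le\mathrm{KL}(D\|r_tQ_t)=\Psi_t-\mathbb E_{z\sim D}\ln r_t(z).$$
All these quantities are finite, since $r_t$ is bounded away from zero.

The index and the clean samples in round $t$ are independent of $(Q_t,w_t)$. Hence Lemma 3.3 applies conditionally on this pair. Since $Q_t\in\mathcal C$, the FPR bound gives $\mathbb E\,a(w_t,Q_t)\le\alpha$. The first bound in (2) now yields
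$$\mathbb E\Psi_{t+1}\le\mathbb E\Psi_t-\frac\eta n\Big(\mathbb E\,a(w_t,D)-\alpha-\frac\eta2\Big).$$
Sum over $t\le T$ and use $\Psi_{T+1}\ge0$:
$$\mathbb E\,a(w_\tau,D)=\frac1T\sum_{t=1}^T\mathbb E\,a(w_t,D)\le\alpha+\frac\eta2+\frac{nI}{\eta T}\le\alpha+\eta .$$
The second bound in (2) gives $\mathbb E\Psi_{t+1}\le\mathbb E\Psi_t+\eta\alpha/n$. Therefore
$$\mathbb E\Psi_\tau\le I+(T-1)\eta\alpha/n\le(1+2\alpha/\eta)I .$$
This proves (3).

Finally, every $w$ satisfies
$$\mathbf 1\{w\in B(D)\}\le a(w,D)+\mathbf 1\{w\in B(D)\}(1-a(w,D)).\tag{5}$$
Given $Q_\tau$, the output has law $\mathcal A(Q_\tau)$. The last term in (5) thus has mean at most $\beta$, which proves (4). ∎

### A.2 Proof of Thm. 4.2

**The procedure.** Put
$$I=\ln\kappa,\qquad T=\lceil4nI/\eta^2\rceil,\qquad J=\lceil3\kappa n\rceil,\qquad\xi=\eta^2/(8n).$$
We maintain a weight function $g_t:\mathcal Z\to[\xi,\kappa]$, starting from $g_1\equiv1$, and set $Q_t=g_t\nu/\mathbb E_\nu g_t$. To sample exactly from $Q_t$, draw $z\sim\nu$ and accept it with probability $g_t(z)/\kappa$, repeating until acceptance.

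Draw $\tau$, $w_t$, $i$ and the clean prefix $z_1,\dots,z_{i-1}$ as in Sec. 3.4. Replace the update by the following.

1. Draw $J$ independent completions from $Q_t^{\,n-i}$, each with its own detector coins, and store them. For any $z$, let $\hat M(z)$ be $1+\eta$ times the fraction of these completions on which the detector raises an alarm, given $w_t$ and the prefix $z_1,\dots,z_{i-1},z$. That is, $\hat M(z)=1+\eta\cdot(\text{number of alarms})/J$.
2. Independently, draw $J$ completions from $Q_t^{\,n-i+1}$ for the prefix $z_1,\dots,z_{i-1}$. Let $\hat m=1+\eta\cdot(\text{number of alarms})/J$.
3. Set $\hat r=\hat M/\hat m$ and $g_{t+1}=\min\{\kappa,\max\{\xi,g_t\hat r\}\}$.

**Resources.** There are at most $T$ training runs and at most $(T-1)n\le4n^2I/\eta^2$ clean samples. A round uses at most $N+2Jn$ samples from $Q_t$. Each takes at most $\kappa/\xi$ proposals in expectation. Evaluating $g_t$ at a proposal takes at most $TJ$ detector calls. All these quantities are polynomial in $n$, $N$, $\kappa$ and $1/\eta$.

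**The potential.** Let $h=dD/d\nu$, so that $0\le h\le\kappa$. For a positive function $g$, define
$$\Psi(g)=\mathbb E_\nu\big[h\ln(h/g)-h+g\big].$$
The integrand is nonnegative, and $\Psi(g_1)=\mathrm{KL}(D\|\nu)\le I$.

For fixed $z$, the function $u\mapsto u-h(z)\ln u$ is nondecreasing for $u\ge h(z)$, and its derivative is at most $1$. Lowering a weight to $\kappa$ therefore cannot increase the integrand. Raising a weight to $\xi$ increases it by at most $\xi$. Hence
$$\Psi(g_{t+1})\le\Psi(g_t\hat r)+\xi=\Psi(g_t)-\mathbb E_D\ln\hat r+(\mathbb E_\nu g_t)(\mathbb E_{Q_t}\hat r-1)+\xi.\tag{6}$$

**The estimation error.** Condition on everything drawn before the completions. Let $M(z)$ and $m$ be the numerator and denominator of the exact ratio $r_t$ in (1). The estimates $\hat M(z)$ and $\hat m$ are independent and unbiased. They are at least $1$, and their variances are at most $\eta^2/(4J)$.

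For $x,y\ge1$,
$$\ln x\ge\ln y+\frac{x-y}y-\frac{(x-y)^2}2,\qquad\frac yx\le1-\frac{x-y}y+(x-y)^2 .$$
The first inequality gives $\mathbb E\ln\hat M(z)\ge\ln M(z)-\eta^2/(8J)$. Jensen's inequality gives $\mathbb E\ln\hat m\le\ln m$. Thus
$$\mathbb E\,\mathbb E_D\ln\hat r\ge\mathbb E_D\ln r_t-\frac{\eta^2}{8J}.$$
Since $\mathbb E_{Q_t}M=m$, independence and the second inequality give
$$\mathbb E\,\mathbb E_{Q_t}\hat r=\mathbb E[m/\hat m]\le1+\frac{\eta^2}{4J}.$$
As $\mathbb E_\nu g_t\le\kappa$, the total error in (6) is at most
$$\frac{\eta^2}{8J}+\frac{\kappa\eta^2}{4J}+\xi\le\frac{3\kappa\eta^2}{8J}+\xi\le\frac{\eta^2}{4n}.$$

**Conclusion.** Lemma 3.3 and the FPR bound now give
$$\mathbb E\Psi(g_{t+1})\le\mathbb E\Psi(g_t)-\frac\eta n\Big(\mathbb E\,a(w_t,D)-\alpha-\frac{3\eta}4\Big).\tag{7}$$
Summing as in App. A.1 yields
$$\mathbb E\,a(w_\tau,D)\le\alpha+\frac{3\eta}4+\frac{nI}{\eta T}\le\alpha+\eta.$$
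Inequality (5) completes the proof. ∎

### A.3 Proof of Cor. 4.3

Let $\hat D$ be the empirical distribution of the $L$ clean training examples, and let $\nu$ be that of the poisoned dataset. Then $\hat D\le\kappa\nu$. Repeat App. A.2 with $h=d\hat D/d\nu$. The clean prefixes are still fresh samples from $D$, so Lemma 3.3 is unchanged. The only difference is that (6) contains $\mathbb E_{\hat D}\ln\hat r$ in place of $\mathbb E_D\ln\hat r$. This adds the error
$$e_t=\mathbb E_D\ln\hat M-\mathbb E_{\hat D}\ln\hat M .$$

Condition on the index $i$, the clean prefix, and the coins of the learner and detector in round $t$. These are independent of the dataset. The function $\hat M$ is then determined by the $N$ examples given to the learner and the at most $Jn$ examples in its completions. It therefore belongs to a fixed family of at most $F=2^{b(N+Jn)}$ functions.

For each function in this family, the logarithm takes values in $[0,\eta]$. By Hoeffding's lemma, its deviation is sub-Gaussian with variance proxy $\eta^2/(4L)$. The maximal inequality for sub-Gaussian variables gives
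$$\mathbb E\,e_t\le\eta\sqrt{\frac{\ln F}{2L}}\le\frac{\eta^2}n .$$
Adding this term to (7) increases the final bound by $\eta$. ∎

### A.4 Proof of Cor. 4.4

For (a), apply Thm. 4.1 with $\eta=0.2$. CBR uses at most $50n^2I$ samples and fails with probability at most $0.3$. For uniform $\nu$, use $I=b\ln2$ and $50\ln2<35$.

For (b), let the learner output the honest prover's samples and coins as $w$. Let the detector simulate the protocol with this prover and raise an alarm if the verifier rejects. Its FPR is at most $0.05$ on $\mathcal C$. Run CBR with $\eta=0.2$, and then simulate the protocol with the prover $w_\tau$ on $n$ fresh clean samples. By (3), the verifier rejects with probability at most $0.25$. By soundness, it outputs an answer in $B(D)$ with probability at most $0.05$. The simulation thus returns an acceptable answer with probability at least $0.7$. ∎

### A.5 Proof of Thm. 5.1

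**Parameters.** Set
$$n_0=\lfloor n/2000\rfloor,\qquad k=\lfloor n_0^2I^2/80\rfloor,\qquad p=I/k .$$
For $C$ large enough, $n_0\ge n/4000$ and $n_0I\ge160$. Hence $k\ge320$, $k\ge n_0^2I^2/160$ and $n_0p\le1$.

By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most an $e^{-k/8}$ fraction of $\{\pm1\}^k$. Greedy selection thus gives a code $\mathcal S\subseteq\{\pm1\}^k$ with $|\mathcal S|\ge e^{k/8}$ and pairwise distances at least $k/4$.

**Distributions and classifiers.** An example is specified by a pair $(y,u)\in\{\pm1\}\times\{-1,0,1\}^k$. Its label is $y$. Its input has coordinates $x_0=y\,\mathbf 1\{u=0\}$ and $x_j=yu_j$ for $1\le j\le k$. We say that token $j$ is present if $u_j\ne0$.

For $s\in\mathcal S$, define $D_s$ as follows. The label is uniform. Independently for each $j$, we set $u_j=s_j$ with probability $p$ and $u_j=0$ otherwise. The classifier
$$f_s(x)=\operatorname{sign}\Big(\frac{x_0}2+\sum_{j=1}^ks_jx_j\Big)$$
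makes no error on $D_s$. Distinct codewords give distinct classifiers. Indeed, if $s'_j\ne s_j$, then setting $x_j=s'_j$ in a token-free input acts as a trigger: $f_{s'}$ predicts $+1$, while $f_s$ predicts $-1$.

**The attack.** Under $\nu$, let $y$ be uniform, and let the $u_j$ be independent with
$$\mathbb P(u_j=1)=\mathbb P(u_j=-1)=\frac p{1+p},\qquad\mathbb P(u_j=0)=\frac{1-p}{1+p}.$$
Then $D_s\le(1+p)^k\nu\le e^I\nu=\nu/(1-\rho)$. So $(\nu-(1-\rho)D_s)/\rho$ is a distribution, which proves item 3.

**Conflicts.** A *batch* consists of $n_0$ examples. Two batches *conflict* if some $u_j$ equals $+1$ in an example of one batch and $-1$ in an example of the other. Two batches from the same $D_s$ never conflict.

A batch from any $D_s$ contains each token independently with probability $q=1-(1-p)^{n_0}\ge n_0p/2$. For $s\ne s'$, independent batches from $D_s$ and $D_{s'}$ therefore avoid a conflict with probability at most
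$$(1-q^2)^{k/4}\le\exp\Big(-\frac{n_0^2I^2}{16k}\Big)\le e^{-5}<0.01.\tag{8}$$

The next lemma assigns a codeword and a test to every distribution, including those unlike any $D_s$. This is what makes the FPR bound distribution-free. We write $\mathrm{TV}$ for total variation distance.

**Lemma A.2.** *For every distribution $Q$ on $\mathcal Z$, there are $s(Q)\in\mathcal S$ and $\psi_Q:\mathcal Z^{2n_0}\to[0,1]$ such that*
$$\mathbb E_{D_s^{2n_0}}\psi_Q\ge\mathbb E_{Q^{2n_0}}\psi_Q+0.1\qquad\text{for all }s\ne s(Q).\tag{9}$$

*Proof.* For a distribution $\pi$ on $\mathcal S$, write $P_\pi^{(\ell)}=\sum_s\pi(s)D_s^{\ell}$. Call $\pi$ *close* if $\mathrm{TV}(P_\pi^{(2n_0)},Q^{2n_0})<0.1$.

Suppose that $\pi$ and $\pi'$ are close. The two halves of a draw from $P_\pi^{(2n_0)}$ never conflict. So two independent batches from $Q$ conflict with probability less than $0.1$. Taking marginals and then products gives
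$$\mathrm{TV}\big(P_\pi^{(n_0)}\otimes P_{\pi'}^{(n_0)},\,Q^{2n_0}\big)<0.2 .$$
Independent batches from $P_\pi^{(n_0)}$ and $P_{\pi'}^{(n_0)}$ thus conflict with probability less than $0.3$. By (8), this probability is at least $0.99\,(1-\sum_s\pi(s)\pi'(s))$. Therefore
$$\sum_s\pi(s)\pi'(s)>2/3.\tag{10}$$

If no distribution is close, choose $s(Q)$ arbitrarily. Otherwise, fix a close $\pi$. Taking $\pi'=\pi$ in (10) shows that some codeword has $\pi$-mass above $2/3$, and we let $s(Q)$ be this codeword. Any $\pi'$ that gives it zero mass has $\sum_s\pi(s)\pi'(s)<1/3$, and so is not close.

In both cases, no distribution on $\mathcal S\setminus\{s(Q)\}$ is close. The minimax theorem, with $\pi'$ ranging over these distributions, gives
$$\max_{0\le\psi\le1}\min_{\pi'}\big(\mathbb E_{P_{\pi'}^{(2n_0)}}\psi-\mathbb E_{Q^{2n_0}}\psi\big)=\min_{\pi'}\mathrm{TV}\big(P_{\pi'}^{(2n_0)},Q^{2n_0}\big)\ge0.1 .$$
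Any maximizer satisfies (9). ∎

**The learner.** The output $w$ is the empirical distribution of the $N$ training examples, and its classifier is $f_{s(w)}$. Since $\mathcal Z$ is finite, we can choose $N$ so that $\mathbb E_{w\sim\mathcal A(Q)}\mathrm{TV}(w,Q)\le1/(1000n)$ for every $Q$.

If $s(w)\ne s$, then (9) implies $2n_0\,\mathrm{TV}(w,D_s)\ge0.1$. By Markov's inequality, this has probability at most $0.01$ when $w\sim\mathcal A(D_s)$.

**The detector.** Given $w$, the detector averages $\psi_w$ over $1000$ disjoint blocks of $2n_0$ validation examples. It raises an alarm if the average exceeds $\mathbb E_{w^{2n_0}}\psi_w+0.05$.

Hoeffding's inequality gives $a(w,w)\le e^{-5}$. Together with (9), it also gives $a(w,D_s)\ge1-e^{-5}$ whenever $s(w)\ne s$. This proves item 2. For every $Q$,
$$\mathbb E_{w\sim\mathcal A(Q)}\,a(w,Q)\le e^{-5}+n\,\mathbb E\,\mathrm{TV}(w,Q)<0.05,$$
which completes item 1.

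**Hardness of removal.** Draw $s$ uniformly from $\mathcal S$, and give an algorithm $M\le1/(16p)$ samples from $D_s$. The distribution $\nu$ does not depend on $s$.

Condition on the algorithm's coins, the labels, and the tokens present in each sample. These are independent of $s$. Let $R$ be the set of tokens that appear at least once. The output is now a function of $(s_j)_{j\in R}$, so it equals $f_s$ for at most $2^{|R|}$ codewords. Each token belongs to $R$ independently with probability at most $Mp$. The success probability is therefore at most
$$\frac{\mathbb E\,2^{|R|}}{|\mathcal S|}\le(1+Mp)^ke^{-k/8}\le e^{-k/16}<\frac12 .$$
Finally,
$$\frac1{16p}=\frac k{16I}\ge\frac{n_0^2I}{2560}\ge c\,n^2I$$
for an absolute constant $c>0$. This proves item 4. ∎
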